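# DENSITY OF UNIFORMLY POSITIVE MULTIPLIERS FOR CODERIVATIVES IN PARAMETRIC VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong and Yao studied the Fréchet coderivative of the efficient point multifunction at uniformly positive multipliers only. We determine what this restriction loses. For finitely many objectives, an Asplund parameter space and a profile map with closed graph, the restricted coderivatives recover, by an upper limit, the whole limiting coderivative of the profile map at each efficient point. For a cone with a bounded base in an Asplund space, the coderivative elements of the profile with a given multiplier, at efficient points, can be approximated by uniformly positive ones in all closed problems if and only if that multiplier satisfies a compactness condition. For closed convex problems in Banach spaces the exact condition is its weak analogue. In finite-dimensional closed convex problems the remaining elements at efficient points form a null set.

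*2020 Mathematics Subject Classification*: 49J52, 49J53, 90C29, 90C31.

*Key words and phrases*: Efficient point multifunction, Coderivative, Uniformly positive multiplier, Arrow–Barankin–Blackwell theorem, Lipschitz modulus.

## 1. INTRODUCTION

Let $P,X,Y$ be real Banach spaces, with $Y$ ordered by a pointed closed convex cone $K\ne\{0\}$. An objective $f:P\times X\to Y$ and a constraint multifunction $C:P\rightrightarrows X$ define the family of problems

$$\min{}_K\{f(p,x)\mid x\in C(p)\},\qquad p\in P. \tag{1.1}$$

For $A\subset Y$, write $\operatorname{Min}A$ for the set of $y\in A$ with $(y-K)\cap A=\{y\}$. Put

$$F(p)=f(p,C(p)),\qquad \mathcal F(p)=\operatorname{Min}F(p)=\operatorname{Min}(F(p)+K).$$

We call $\mathcal F$ the *efficient point multifunction* and $F+K$ the *profile map*. Every multifunction $F$ arises in this way, with $X=Y$ and $f(p,x)=x$.

Limiting coderivatives of frontier maps were estimated by Huy, Mordukhovich and Yao [10], and later by Xue [18]. Cánovas et al. [4] computed the Lipschitz modulus of the profile map for linear problems. Chuong and Yao [6] studied the Fréchet coderivative $\widehat D^*\mathcal F$ by comparing it with $\widehat D^*(F+K)$ on the *uniformly positive polar*

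$$K^*_{up}=\{y^*\in Y^*\mid \exists\beta>0:\ \langle y^*,k\rangle\ge\beta\|k\|\ \ \forall k\in K\}.$$

The excluded multipliers matter. The coderivative criterion for Lipschitz stability concerns $y^*=0$, and at an efficient point $\widehat D^*\mathcal F$ may be empty on all of $K^*_{up}$. We therefore ask: *how much of the coderivative can be recovered from uniformly positive multipliers at nearby points?*

The closest results belong to the density theory begun by Arrow, Barankin and Blackwell [1]. They approximate an efficient *point* by properly efficient points. See [3, 14] for cones with a bounded base, [8, 9] for nonconvex sets, and [7] for the present limits of the theory. Following Radner [15], one can also make the supporting prices converge to *some* price. Our question prescribes both the point and its multiplier. Adding a small positive functional to the multiplier is not enough, since for a compact convex set this reaches only a lexicographic minimum of the exposed face. Rockafellar's description of boundary subgradients [16, Theorem 25.6] recovers that face only after convexification.

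Assume that $K^*_{up}\ne\emptyset$ and that the profile map has closed graph. We prove the following.

- If $P,Y$ are Asplund and $K$ has a compact base, the upper limit of $\widehat D^*\mathcal F$ over uniformly positive multipliers is exactly the mixed limiting coderivative of $F+K$ at each efficient point. This gives an exact Lipschitz modulus without convexity (Corollary 3.5).
- For general $K$, we characterize the multipliers at which the coderivative of the profile can always be recovered from its uniformly positive part. We do this for closed problems in Asplund spaces and for closed convex problems in Banach spaces (Theorems 3.4 and 3.8).
- For convex problems in finite dimensions, density improves to full measure (Theorem 4.1).

I have not found the first statement in the literature even for a single compact convex set $A\subset\mathbb R^m$ and $K=\mathbb R^m_+$. There it says that *every* nonnegative price supporting an efficient point $y$ is a limit of strictly positive prices supporting points that tend to $y$. The phenomenon resembles the involutivity theorem of Kashiwara and Schapira [11], by which normals confined to a smooth hypersurface propagate along its characteristics. We do not use that theory.

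Section 2 fixes the notation. Section 3 proves the density theorem and its converse. Section 4 treats finite-dimensional convex problems and problems with smooth constraints.

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Our notation follows [13]. The dual cone of $K$ is $K^*$. We assume throughout that $K^*_{up}\neq\emptyset$ and fix $e^*\in Y^*$ with

$$\langle e^*,k\rangle\ge\|k\|\qquad\forall k\in K.$$

The set $\{k\in K\mid\langle e^*,k\rangle=1\}$ is then a bounded base of $K$.

The Fréchet normal cone $\widehat N(z;\Omega)$ to a set $\Omega$ at $z\in\Omega$ consists of the $z^*$ such that $\langle z^*,w-z\rangle\le o(\|w-z\|)$ for $w\in\Omega$. It is convex and norm closed. The Fréchet coderivative of $G:P\rightrightarrows Y$ is

$$\widehat D^*G(p,y)(y^*)=\{p^*\mid (p^*,-y^*)\in\widehat N((p,y);\operatorname{gph}G)\}.$$

We write $\bar p^*\in D^*G(\bar p,\bar y)(\bar y^*)$ if there are $p_n^*\in\widehat D^*G(p_n,y_n)(y_n^*)$ with

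$$(p_n,y_n,y_n^*)\to(\bar p,\bar y,\bar y^*)\ \text{in norm},\qquad p_n^*\xrightarrow{w^*}\bar p^*. \tag{2.1}$$

For closed graphs in Asplund spaces this is the *mixed limiting coderivative*. When $\dim Y<\infty$ it coincides with the normal one. The exact bound of the Aubin (Lipschitz-like) property is denoted by $\operatorname{lip}G(\bar p,\bar y)$, and it equals $\infty$ if the property fails.

We use Ekeland's principle and two further known facts.

**Lemma 2.1** ([13, Lemma 2.32], and the convex sum rule). *Let $\Omega$ be a closed subset of a Banach space $Z$, and let $w_0$ be a local minimizer on $\Omega$ of a convex Lipschitz function $\varphi:Z\to\mathbb R$. Suppose that $Z$ is Asplund or that $\Omega$ is convex. Then for every $\eta>0$ there are $w_1\in Z$ and $w_2\in\Omega$ within $\eta$ of $w_0$ such that*

$$0\in\partial\varphi(w_1)+\widehat N(w_2;\Omega)+\eta B_{Z^*}.$$

**Lemma 2.2** ([13, Theorem 4.7]). *Let $G$ be a closed-graph multifunction between Asplund spaces. Then $\operatorname{lip}G(\bar p,\bar y)$ is the infimum of the $\ell\ge0$ such that $\|p^*\|\le\ell\|y^*\|$ whenever $p^*\in\widehat D^*G(p,y)(y^*)$ and $(p,y)$ is sufficiently close to $(\bar p,\bar y)$.*

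The answer to our question involves two intermediate classes of multipliers.

**Definition 2.3.** Let $y^*\in K^*$. We write $y^*\in K^*_c$ if every bounded sequence $(k_n)$ in $K$ with $\langle y^*,k_n\rangle\to0$ has a norm convergent subsequence. We write $y^*\in K^*_w$ if every such sequence has a weakly convergent subsequence.

Thus $K^*_{up}\subset K^*_c\subset K^*_w\subset K^*$. Considering $y^*=0$ shows that $K_c^*=K^*$ if and only if the base of $K$ is compact. Likewise, $K_w^*=K^*$ if and only if the base is weakly compact.

**Example 2.4.** For $K=\ell^1_+$, both $K_c^*$ and $K^*_w$ consist of the nonnegative bounded sequences $(a_i)$ with $\liminf a_i>0$. Uniform positivity means $\inf a_i>0$.

For $K=\{(t,x)\mid t\ge\|x\|\}\subset\mathbb R\times\ell^2$ one has $K^*_w=K^*$ and $K^*_c=K^*\setminus\{0\}$. Indeed, if $\|a\|=1$ and $(t,x)\in K$, then $\|x+ta\|^2\le2t(t+\langle a,x\rangle)$.

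## 3. UNIFORMLY POSITIVE MULTIPLIERS IN GENERAL VECTOR OPTIMIZATION PROBLEMS

Put $Z=P\times Y$, with the sum norm, and $\Omega=\operatorname{gph}(F+K)$. We identify $k\in K$ with $(0,k)$ and $e^*$ with $(0,e^*)$. Then $\Omega+K=\Omega$, and $\operatorname{gph}\mathcal F$ is the set of $z\in\Omega$ with $(z-K)\cap\Omega=\{z\}$.

A *coderivative element* is a quadruple $(p,y,p^*,y^*)$ with $p^*\in\widehat D^*(F+K)(p,y)(y^*)$. Its *base point* is $z=(p,y)$ and its *multiplier* is $y^*$. The functional $\xi=(-p^*,y^*)$ then satisfies $-\xi\in\widehat N(z;\Omega)$. Let

$$\mathcal U=\{\text{coderivative elements whose multiplier lies in }K^*_{up}\}.$$

We first relate $\mathcal U$ to the efficient point multifunction.

**Proposition 3.1.** *Let $(p,y,p^*,y^*)$ be a coderivative element with base point $z$.*

(i) *One has $y^*\in K^*$. Moreover, $\langle y^*,k_n\rangle\to0$ for every bounded sequence $(k_n)$ in $K$ with $d(z-k_n,\Omega)\to0$.*

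(ii) *If $y^*\in K^*_{up}$, then $y\in\mathcal F(p)$ and $p^*\in\widehat D^*\mathcal F(p,y)(y^*)$.*

*Proof.* The inclusion $z+K\subset\Omega$ gives $y^*\in K^*$. Let $\|k_n\|\le M$ and choose $w_n\in\Omega$ with $w_n=z-k_n+o(1)$. For $0<t\le1$,

$$z-tk_n+o(1)=w_n+(1-t)k_n\in\Omega .$$

Given $\gamma>0$, fix $t$ small and apply the definition of a Fréchet normal to these points. This gives $\limsup\langle y^*,k_n\rangle\le\gamma M$, which proves (i).

If $y^*\in K^*_{up}$ and $z-k\in\Omega$ with $k\in K$, then (i) applied to a constant sequence gives $k=0$. Hence $y\in\mathcal F(p)$. The last claim follows from $\operatorname{gph}\mathcal F\subset\Omega$. ■

The next identity is the one used in [6, (3.14)]. The estimate proving it is that of [6, Proposition 3.1]. That estimate needs dominating efficient points to stay near the reference point, and we include the argument that they do.

**Proposition 3.2.** *Suppose that $\Omega$ is closed, $K$ has a compact base and $y\in\mathcal F(p)$. Then*

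$$\widehat D^*\mathcal F(p,y)(y^*)=\widehat D^*(F+K)(p,y)(y^*) \tag{3.1}$$

*for all $y^*\in K^*_{up}$. If $(p,y)$ is the base point of an element of $\mathcal U$, then (3.1) holds for all $y^*\in K^*$.*

*Proof.* Only "$\subset$" needs proof. Let $z=(p,y)$ and $\rho>0$. The compact set $\{z-k\mid k\in K,\ \|k\|=\rho\}$ has positive distance from $\Omega$. So, for $w\in\Omega$ near $z$, the set $S=\{k\in K\mid w-k\in\Omega\}$ contains no vector of norm $\rho$. Being closed and star-shaped about $0$, it is compact and contained in $\rho B_Y$. A maximizer $k$ of $e^*$ on $S$ satisfies $w-k\in\operatorname{gph}\mathcal F$.

Let $-\xi\in\widehat N(z;\operatorname{gph}\mathcal F)$ with $\xi\ge\beta\|\cdot\|$ on $K$, and let $0<\gamma\le\beta$. For $\rho$ small and $w\in\Omega$ near $z$,

$$\langle\xi,w-z\rangle\ge-\gamma\|w-k-z\|+\beta\|k\|\ge-\gamma\|w-z\|.$$

Thus $-\xi\in\widehat N(z;\Omega)$.

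Now suppose only that $\xi\ge0$ on $K$, and let $\xi_0$ come from an element of $\mathcal U$ based at $z$. Apply the preceding case to $\xi+t\xi_0$ and let $t\downarrow0$. ■

The main step follows. We replace a test function for the given normal by its monotone envelope. The envelope has subgradients that are nonnegative on $K$, and a small tilt makes them uniformly positive.

**Proposition 3.3.** *Suppose that $\Omega$ is closed, and that either $P,Y$ are Asplund or $\Omega$ is convex. Let $(p,y,p^*,y^*)$ be a coderivative element with base point $z$. Assume that, for some $\rho>0$,*

$$\sigma:=\inf\{d(z-k,\Omega)\mid k\in K,\ \|k\|=\rho\}>0. \tag{3.2}$$

*Then there are $(p_n,y_n,p_n^*,y_n^*)\in\mathcal U$ with $\|(p_n,y_n)-z\|<2\rho$ and $(p_n,p_n^*,y_n^*)\to(p,p^*,y^*)$ in norm.*

Requiring (3.2) for all $\rho$ is strict efficiency in the sense of Bednarczuk [2], for the cone $\{0\}\times K$.

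*Proof.* Translate so that $z=0$, and put $\xi=(-p^*,y^*)$. Then $\sigma\le\rho$, and

$$w\in\Omega,\quad k\in K,\quad \|w+k\|<\sigma\quad\Longrightarrow\quad\|k\|<\rho. \tag{3.3}$$

Indeed, otherwise put $t=\rho/\|k\|\le1$. The point $w+(1-t)k\in\Omega$ would be at distance less than $\sigma$ from $-tk$.

*Step 1: the envelope.* Fix $\gamma>0$. Choose $0<r<\min\{\gamma,\sigma\}$ such that $\langle\xi,w\rangle\ge-\gamma\|w\|$ for all $w\in\Omega$ with $\|w\|\le4r$. Define

$$\psi(w)=\langle\xi,w\rangle+2\gamma\|w\|+2\|\xi\|\max\{\|w\|-2r,0\},\qquad \phi(w)=\inf_{k\in K}\psi(w+k).$$

The function $\psi$ is convex and Lipschitz with constant $L=3\|\xi\|+2\gamma$. Treating $\|w\|\le4r$ and $\|w\|\ge4r$ separately gives

$$\psi(w)\ge\gamma\|w\|\qquad\forall w\in\Omega. \tag{3.4}$$

Since $\Omega+K=\Omega$, we have $\phi\ge0$ on $\Omega$ and $\phi(0)=0$. Hence $\phi$ is finite, convex and $L$-Lipschitz on $Z$. Also $\phi(w-k)\le\phi(w)$ for $k\in K$, so every subgradient of $\phi$ is nonnegative on $K$.

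Let $\Omega_0=\{w\in\Omega\mid\phi(w)\le\gamma r/2\}$. By (3.4), each $w\in\Omega_0$ admits $k\in K$ with $\|w+k\|<r$. By (3.3), $\|w\|<2\rho$. Moreover, the $P$-component of $w$ has norm less than $\gamma$.

*Step 2: the tilt.* Choose $\varepsilon>0$ with

$$\varepsilon(1+\|e^*\|)\le\gamma,\qquad 2\rho\varepsilon\|e^*\|<\gamma r/2 .$$

Apply Ekeland's principle to $\phi+\varepsilon e^*$ on the closed bounded set $\Omega_0$, starting from $0$. It gives $w_0\in\Omega_0$ which satisfies $\phi(w_0)+\varepsilon\langle e^*,w_0\rangle\le0$ and minimizes

$$\phi+\varepsilon e^*+\tfrac\varepsilon4\|\cdot-w_0\|$$

on $\Omega_0$. In particular $\phi(w_0)<\gamma r/2$, so $w_0$ is a local minimizer on $\Omega$.

Lemma 2.1 now yields $w_1\in Z$ and $w_2\in\Omega$ arbitrarily close to $w_0$, together with

$$\zeta\in\partial\phi(w_1),\qquad-\xi'\in\widehat N(w_2;\Omega),\qquad\|\xi'-\zeta-\varepsilon e^*\|\le\varepsilon/2 .$$

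We take them so close that $w_2\in\Omega_0$ and $2L\|w_1-w_0\|<\gamma r/2$. For $k\in K$ we get $\langle\xi',k\rangle\ge\frac\varepsilon2\|k\|$. Thus $(w_2,\xi')$ defines an element of $\mathcal U$.

*Step 3: $\xi'$ is close to $\xi$.* Let $\tau>0$ be small and choose $k\in K$ with $\psi(w_1+k)\le\phi(w_1)+\tau$. By (3.4),

$$\gamma\|w_0+k\|\le\psi(w_0+k)\le\phi(w_0)+2L\|w_1-w_0\|+\tau<\gamma r .$$

Since $\|w_1-w_0\|<r/8$, it follows that $\|w_1+k\|<3r/2$. For $\|v\|\le r/2$, the last term in the definition of $\psi$ therefore vanishes at both $w_1+k$ and $w_1+k+v$. Hence

$$\langle\zeta,v\rangle\le\phi(w_1+v)-\phi(w_1)\le\psi(w_1+k+v)-\psi(w_1+k)+\tau\le\langle\xi,v\rangle+2\gamma\|v\|+\tau .$$

Letting $\tau\downarrow0$ gives $\|\zeta-\xi\|\le2\gamma$, and so $\|\xi'-\xi\|\le3\gamma$. Taking $\gamma=1/n$ produces the required sequence. ■

We can now prove the density theorem.

**Theorem 3.4.** *Let $\Omega$ be closed and $\bar y\in\mathcal F(\bar p)$. Assume one of the following:*

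(a) *$P,Y$ are Asplund and $\bar y^*\in K^*_c$;*

(b) *$\Omega$ is convex and $\bar y^*\in K^*_w$.*

*Then every coderivative element $(\bar p,\bar y,\bar p^*,\bar y^*)$ lies in the norm closure of $\mathcal U$. Moreover, $\bar p^*\in D^*(F+K)(\bar p,\bar y)(\bar y^*)$ if and only if (2.1) holds for some sequence in $\mathcal U$.*

*Proof.* Let $(p_j,y_j,p_j^*,y_j^*)$ be coderivative elements with $z_j=(p_j,y_j)\to\bar z=(\bar p,\bar y)$ and $y_j^*\to\bar y^*$ in norm. The points $z_j$ need not be efficient. We claim that, for each $\rho>0$, condition (3.2) holds at $z_j$ for all large $j$.

Suppose not. Along a subsequence, Proposition 3.1(i) provides $k_j\in K$ with

$$\|k_j\|=\rho,\qquad d(z_j-k_j,\Omega)<1/j,\qquad\langle y_j^*,k_j\rangle<1/j .$$

Then $\langle\bar y^*,k_j\rangle\to0$. A further subsequence of $(k_j)$ converges to some $k\in K$, in norm in case (a) and weakly in case (b). We have $\langle e^*,k\rangle\ge\rho$, so $k\ne0$. In case (b) the set $\Omega$ is weakly closed. In both cases, therefore, $\bar z-k\in\Omega$, which contradicts $\bar y\in\mathcal F(\bar p)$.

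Consequently (3.2) holds at $z_j$, for large $j$, with radii $\rho_j\to0$. By Proposition 3.3, the distance from $(p_j,y_j,p_j^*,y_j^*)$ to $\mathcal U$ tends to zero. A constant sequence gives the first assertion. A sequence satisfying (2.1) gives the nontrivial half of the second. ■

For a compact base, and in particular for $\dim Y<\infty$, the result can be written entirely in terms of $\mathcal F$.

**Corollary 3.5.** *Let $P,Y$ be Asplund, let $K$ have a compact base, let $\Omega$ be closed and let $\bar y\in\mathcal F(\bar p)$. Then, for every $\bar y^*\in Y^*$,*

$$D^*(F+K)(\bar p,\bar y)(\bar y^*)=\operatorname*{Lim\,sup}_{\substack{(p,y)\to(\bar p,\bar y),\ y\in\mathcal F(p)\\ y^*\to\bar y^*,\ y^*\in K^*_{up}}}\widehat D^*\mathcal F(p,y)(y^*), \tag{3.5}$$

*where the upper limit is sequential and weak\* in $P^*$. Furthermore,*

$$\operatorname{lip}(F+K)(\bar p,\bar y)=\inf_{\eta>0}\ \sup\Big\{\frac{\|p^*\|}{\|y^*\|}\ \Big|\ p^*\in\widehat D^*\mathcal F(p,y)(y^*),\ y^*\in K^*_{up},\ \|(p,y)-(\bar p,\bar y)\|<\eta\Big\}. \tag{3.6}$$

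*Proof.* Both sides of (3.5) are empty if $\bar y^*\notin K^*$. Otherwise, combine Theorem 3.4 with Propositions 3.1 and 3.2.

The inequality "$\ge$" in (3.6) follows from Lemma 2.2 and (3.1). Conversely, suppose that the supremum in (3.6) is at most $\ell$ for some $\eta$. By compactness and efficiency, (3.2) holds with $\rho=\eta/4$ at all points sufficiently near $(\bar p,\bar y)$. Propositions 3.3 and 3.1(ii) then give $\|p^*\|\le\ell\|y^*\|$ for all coderivative elements based near $(\bar p,\bar y)$. Lemma 2.2 completes the proof. ■

Three features of this result cannot be improved.

**Example 3.6.** (i) *No ray of $K^*_{up}$ can be omitted.* Let $y^*\in K^*_{up}$ and $F(p)=\{y\mid\langle y^*,y\rangle\ge0\}$. Every boundary point of this half-space is efficient, and its only multipliers are the nonnegative multiples of $y^*$.

(ii) *The parameter must be allowed to move.* Take $K=\mathbb R^2_+$, $C(p)=[0,1]$ and $f(p,x)=(\max\{|p|,x^2\},-x)$ for $p\in\mathbb R$. Since $y_1\ge|p|$ on $\Omega$, we have $1\in\widehat D^*(F+K)(0,0)(1,0)$. At $p=0$, a uniformly positive multiplier occurs only for $x>0$. For such $x$ the map $f(\cdot,x)$ is constant near $0$, which forces $p^*=0$.

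(iii) *The space $P$ must be Asplund.* Otherwise it has a nowhere Fréchet differentiable equivalent norm $|\cdot|$; see [13, Proposition 2.18]. For $K=\mathbb R_+$ and $F(p)=\{-|p|\}$, the set $\mathcal U$ is empty.

We next show that the conditions on $\bar y^*$ in Theorem 3.4 are necessary. The proof extracts from a noncompact sequence a part that asymptotically dominates no nonzero vector of $K$, in the manner of a Yosida–Hewitt decomposition.

For a bounded sequence $a=(a_n)$ in $K$, let $T_n(a)$ denote $\{a_i\mid i\ge n\}$ in the *norm case* and its convex hull in the *weak case*. Call a sequence $b$ in $K$ a *descendant* of $a$ if $b_n\in T_n(a)$ for all large $n$. This relation is reflexive and transitive. Put

$$M(a)=\{k\in K\mid d(a_n-k,K)\to0\}.$$

The set $M(a)$ is closed. Since $d(\cdot,K)$ is convex, $M(a)\subset M(b)$ for every descendant $b$ of $a$.

**Lemma 3.7.** *Let $y^*\in K^*\setminus K_c^*$ in the norm case, or $y^*\in K^*\setminus K^*_w$ in the weak case. Then there is a bounded sequence $s=(s_n)$ in $K$ such that $\|s_n\|\ge1$, $\langle y^*,s_n\rangle\le2^{-n}$, and $M(s')=\{0\}$ for every descendant $s'$ of $s$.*

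*Proof.* We first find a bounded sequence $a$ in $K$ with $\langle y^*,a_n\rangle\to0$ and with no norm convergent descendant. In the norm case this is Definition 2.3.

In the weak case, start with such a bounded sequence having no weakly convergent subsequence. By the Eberlein–Šmulian theorem, it has a weak\* cluster point $a^{**}\in Y^{**}\setminus Y$. Its closed linear span $Y_0$ is separable, hence Lindelöf. So there are countably many $h_i\in Y^*$ such that each $v\in Y_0$ satisfies $\langle h_i,v\rangle\ne\langle a^{**},h_i\rangle$ for some $i$. Pass to a subsequence on which every $h_i$ tends to $\langle a^{**},h_i\rangle$. No descendant of this subsequence can converge.

Set $b^0=a$ and $c_0=0$. Given $b^j$ and $c_j\in M(b^j)$, let

$$\mu_j=\sup\{\langle e^*,c-c_j\rangle\mid c\in M(b')\cap(c_j+K),\ b'\text{ a descendant of }b^j\}.$$

Every such $c$ satisfies $\langle e^*,c\rangle\le\sup_n\langle e^*,a_n\rangle$. Choose an admissible pair $(b^{j+1},c_{j+1})$ with $\langle e^*,c_{j+1}-c_j\rangle\ge\mu_j/2$. After changing finitely many terms, we may assume that $b^{j+1}_n\in T_n(b^j)$ for all $n$. The series $\sum_j\langle e^*,c_{j+1}-c_j\rangle$ converges. Hence $\mu_j\to0$, and $c_j$ converges to some $c$ with $c\in c_j+K$ for all $j$.

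The diagonal sequence $b_n=b^n_n$ is a descendant of every $b^j$, so $c\in M(b)$. Suppose that $k\in K$ and $c+k\in M(b')$ for a descendant $b'$ of $b$. Then

$$\|k\|\le\langle e^*,c+k-c_j\rangle\le\mu_j\qquad\forall j,$$

and so $k=0$.

Choose $s_n\in K$ with $s_n-(b_n-c)\to0$. Each descendant $s'$ of $s$ has the form $b'-c+o(1)$ for a descendant $b'$ of $b$. Therefore $M(s')=\{0\}$. Since $b$ has no convergent subsequence, $\liminf\|s_n\|>0$. Finally,

$$0\le\langle y^*,s_n\rangle\le\langle y^*,b_n\rangle+o(1)\to0 .$$

Rescaling and passing to a subsequence finishes the proof. ■

**Theorem 3.8.** *Let $Y$ be any Banach space and $\bar y^*\in K^*\setminus K^*_c$. There is a problem (1.1) with $P=\mathbb R$ and $\Omega$ closed such that*

$$0\in\mathcal F(0),\qquad-1\in\widehat D^*(F+K)(0,0)(\bar y^*),$$

*while some neighborhood of $(0,0)$ contains no base point of an element of $\mathcal U$. If $\bar y^*\notin K^*_w$, then $\Omega$ can also be taken convex.*

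*Proof.* In each case we construct a closed set $\Omega=\Omega+K$ and let $F$ be the multifunction with that graph.

*Norm case.* With $s$ from Lemma 3.7, let

$$\Omega=\operatorname{cl}\{(1/n,\ k-s_n)\mid n\ge1,\ k\in K\}.$$

Taking $k=s_n$ shows that $(0,0)\in\Omega$. If $k\in K$ and $(0,-k)\in\Omega$, then $k\in M(s')$ for a subsequence $s'$ of $s$, so $k=0$. Hence $0\in\mathcal F(0)$. The inequality $\langle\bar y^*,y\rangle\ge-p$ holds on $\Omega$ and gives the stated coderivative element.

Let $(p,y)=\lim_i(1/n_i,k_i-s_{n_i})$ be a point of $\Omega$ with $\|y\|<1/2$. Then $(k_i)$ is bounded, $\|k_i\|\ge1/2$ for large $i$, and $d((p,y-k_i),\Omega)\to0$. By Proposition 3.1(i), no multiplier at $(p,y)$ is uniformly positive.

*Weak case.* With $s$ from the weak case of Lemma 3.7, let $\Omega$ be the closure of the convex set of all points

$$\Big(p,\ k-\sum_nt_ns_n\Big),\qquad k\in K,\quad0\le t_n\le p,\quad\sum_nt_n\le1, \tag{3.7}$$

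where $(t_n)$ is finitely supported. Again $(0,0)\in\Omega$, and $\langle\bar y^*,y\rangle\ge-p$ on $\Omega$.

Suppose that $k\in K$ and $(0,-k)\in\Omega$. In points (3.7) tending to $(0,-k)$, each fixed coefficient $t_n$ tends to zero. Hence there are $v_j\in\operatorname{conv}(\{0\}\cup\{s_n\mid n\ge j\})$ with $d(v_j-k,K)\to0$. Add to $v_j$ the nonnegative multiple of $s_j$ that makes the coefficients of the $s_n$ sum to one. This does not increase $d(v_j-k,K)$, and it produces a descendant of $s$. Therefore $k=0$, and $0\in\mathcal F(0)$.

Now let $(p,y,p^*,y^*)\in\mathcal U$. Approximate $(p,y)$ by points $(p_i,y_i)$ of the form (3.7), with data $k_i$ and $t^i$. We may assume $p_i>0$. Spread the missing mass $1-\sum_nt_n^i$ over finitely many unused indices, in portions of size at most $p_i$. This gives $u_i\in K$ with

$$(p_i,\ y_i-k_i-u_i)\in\Omega,\qquad\langle e^*,u_i\rangle\ge1-\sum_nt^i_n .$$

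Since $\Omega$ is convex, $(p^*,-y^*)$ supports it at $(p,y)$. Thus

$$\langle y^*,k_i+u_i\rangle\le\langle y^*,y_i-y\rangle-p^*(p_i-p)\to0 .$$

Uniform positivity gives $k_i\to0$ and $u_i\to0$, and hence $\sum_nt_n^i\to1$. It follows that $\langle e^*,y\rangle\le-1$. So no base point of $\mathcal U$ is near $(0,0)$. ■

Unused coordinates play a similar role in [7, Proposition 3.7], for the cone $\ell^2_+$, which has no bounded base. Note that Theorem 3.8 concerns the coderivative of the profile map. We do not claim (3.1) when the base is not compact.

**Corollary 3.9.** *Consider the property that every coderivative element based in $\operatorname{gph}\mathcal F$ lies in the norm closure of $\mathcal U$.*

(i) *For Asplund $Y$, it holds in all problems with $P$ Asplund and $\Omega$ closed if and only if $K$ has a compact base.*

(ii) *It holds in all problems with $\Omega$ closed and convex if and only if $K$ has a weakly compact base.*

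*Proof.* Combine Theorems 3.4 and 3.8 with the remarks after Definition 2.3. ■

**Remark 3.10.** In the examples of Theorem 3.8 only the point $y$ escapes approximation. Suppose that the first sentence of Proposition 3.3 holds and that $e^*$ is bounded below on $F(V)$ for a neighborhood $V$ of $p$. Then (3.2) holds for large $\rho$. Hence $(p,p^*,y^*)$ can be approximated from $\mathcal U$ with bounded $(y_n)$, without any compactness of $K$.

## 4. UNIFORMLY POSITIVE MULTIPLIERS IN SPECIAL CLASSES OF VECTOR OPTIMIZATION PROBLEMS

In this section all spaces and their products are Euclidean.

### 4.1. Convex problems

Let $\Omega$ be closed and convex, and put $N=\dim(P\times Y)$. Let $\pi$ be the metric projection onto $\Omega$, and let $u(z)=z-\pi(z)$. Minty's map $z\mapsto(\pi(z),u(z))$ is a bi-Lipschitz parametrization of the graph of the normal cone map. The coderivative elements therefore form an $N$-dimensional Lipschitz manifold. We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure.

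The next theorem is related to Larman's result [12] that the relative boundaries of the faces of positive dimension of a convex body form a null subset of its surface. We give a direct proof by a volume estimate along rays, in the spirit of [5].

**Theorem 4.1.** *Let $\Omega$ be closed and convex. Let $\mathcal E$ be the set of coderivative elements based in $\operatorname{gph}\mathcal F$ whose multiplier is not uniformly positive. Then:*

(i) *$\mathcal H^N(\mathcal E)=0$;*

(ii) *the base points of the elements of $\mathcal E$ with $(p^*,y^*)\ne0$ form an $\mathcal H^{N-1}$-null set;*

(iii) *$\mathcal H^{N-1}$-almost every point of $\operatorname{gph}\mathcal F$ has a uniformly positive multiplier and satisfies (3.1) for all $y^*\in K^*$.*

*Proof.* Let $B$ be the compact base of $K$ defined by $e^*$, and put $\phi(v)=\max_{k\in B}\langle k,v\rangle$. Under Minty's map, $\mathcal E$ corresponds to

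$$E=\{z\mid\pi(z)\in\operatorname{gph}\mathcal F,\ \phi(u(z))=0\}.$$

This is a Borel set, because $\operatorname{gph}\mathcal F$ is obtained from $\Omega$ by removing the closed sets $\Omega+[1/i,i]B$, $i\ge1$. For (i) we must show that its Lebesgue measure $|E|$ is zero.

Let $\omega$ be a smooth compactly supported probability density, and put $\phi_j(v)=\int\phi(v+w/j)\,\omega(w)\,dw$. Then

$$\nabla\phi_j(v)=-\int j\,[\phi(v+w/j)-\phi(v)]\,\nabla\omega(w)\,dw .$$

Since $\phi$ is Lipschitz and directionally differentiable, this converges for every $v$ to a limit $\kappa(v)$. Upper semicontinuity of $\partial\phi$ gives $\kappa(v)\in\partial\phi(v)$. In particular,

$$\kappa(u(z))\in B,\qquad\langle\kappa(u(z)),u(z)\rangle=0\qquad\forall z\in E. \tag{4.1}$$

For $t\ge0$, consider the Lipschitz map $T_{j,t}(z)=z+t\nabla\phi_j(u(z))$. Firm nonexpansiveness of $u$ and monotonicity of $\nabla\phi_j$ give

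$$\langle T_{j,t}(z)-T_{j,t}(z'),\,u(z)-u(z')\rangle\ge\|u(z)-u(z')\|^2 .$$

So $T_{j,t}(z)=T_{j,t}(z')$ implies $u(z)=u(z')$, and then $z=z'$. Thus $T_{j,t}$ is injective.

The map $u$ is the gradient of the convex function $\frac12d(\cdot,\Omega)^2$. Almost everywhere, therefore, the Jacobian of $T_{j,t}$ has the form $\det(I+tHJ)$ with $H,J$ symmetric and positive semidefinite. This determinant is at least $1$. By the area formula, $T_{j,t}$ does not decrease Lebesgue measure.

Suppose that $|E|>0$. By Egorov's theorem, $\nabla\phi_j\circ u$ converges uniformly on a compact set $E_0\subset E$ of positive measure. The sets

$$E_t=\{z+t\kappa(u(z))\mid z\in E_0\},\qquad0\le t\le1,$$

are compact and uniformly bounded. Every neighborhood of $E_t$ contains $T_{j,t}(E_0)$ for large $j$. Hence $|E_t|\ge|E_0|$.

These sets are pairwise disjoint. Indeed, let $z\in E_0$ and $k=\kappa(u(z))$. By (4.1), $u(z)$ is normal to $\Omega$ at $\pi(z)+tk$. Therefore

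$$\pi(z+tk)=\pi(z)+tk,\qquad u(z+tk)=u(z).$$

Suppose that $z+tk=z'+t'k'$ with $z'\in E_0$, $k'=\kappa(u(z'))$ and $t>t'$. Then $u(z)=u(z')$, so $k=k'$ and $\pi(z')=\pi(z)+(t-t')k$. This contradicts the efficiency of $\pi(z')$. A bounded set cannot contain infinitely many disjoint measurable sets of measure at least $|E_0|$, so (i) follows.

By the coarea formula, $E\cap\{d(\cdot,\Omega)=t\}$ is $\mathcal H^{N-1}$-null for some $t>0$. Its image under the nonexpansive map $\pi$ is the set in (ii).

Finally, every point of $\operatorname{gph}\mathcal F$ is a boundary point of $\Omega$ and so has a nonzero normal. Assertion (iii) now follows from (ii) and Proposition 3.2. ■

The dimension in (ii) cannot be lowered, and smoothness cannot replace convexity.

**Example 4.2.** Let $P=\{0\}$.

(i) Take $K=\mathbb R^3_+$ and

$$F=\operatorname{conv}\{(-\cos\theta,-\sin\theta,\chi(\theta))\mid\pi/6\le\theta\le\pi/3\},$$

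where $\chi$ is continuous and its graph has Hausdorff dimension $2$. Each generating point is the unique minimizer of $(\cos\theta,\sin\theta,0)$ on $F$, so it is efficient. The set in Theorem 4.1(ii) thus has dimension $2=N-1$.

(ii) Take $K=\mathbb R^2_+$, $C=[0,1]$ and $f(x)=\big(x,-\int_0^x\chi\big)$. Here $\chi\ge0$ is a $C^\infty$ function whose zero set in $[0,1]$ is nowhere dense and has positive measure. Every $f(x)$ is efficient. If $0<x<1$ and $\chi(x)=0$, every multiplier at $f(x)$ annihilates $(1,0)$. So a set of efficient points of positive length has no uniformly positive multiplier.

### 4.2. Smooth equality and inequality constraints

Let $f,g_1,\dots,g_{m+r}$ be continuously differentiable, and set

$$C(p)=\{x\mid g_i(p,x)\le0\ \ (i\le m),\quad g_i(p,x)=0\ \ (i>m)\},\qquad \mathcal L=\langle y^*,f\rangle+\sum_i\lambda_ig_i .$$

The upper estimate in [6, Theorem 4.3] involves Lagrange multipliers for $y^*\in K^*_{up}$. Those same multipliers control the limiting coderivative of the profile at every $y^*$.

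**Theorem 4.3.** *Let $\bar y\in\mathcal F(\bar p)$ and let $C$ be uniformly bounded near $\bar p$. Suppose that the Mangasarian–Fromovitz condition, with respect to $(p,x)$, holds at each $(\bar p,x)$ with $x\in C(\bar p)$ and $f(\bar p,x)=\bar y$. Then every $\bar p^*\in D^*(F+K)(\bar p,\bar y)(\bar y^*)$ has the form*

$$\bar p^*=\lim_n\nabla_p\mathcal L(p_n,x_n,y_n^*,\lambda^n),$$

*where $(p_n,f(p_n,x_n),y_n^*)\to(\bar p,\bar y,\bar y^*)$, $x_n$ is an efficient solution of (1.1) at $p_n$, $y_n^*\in K^*_{up}$, and*

$$\nabla_x\mathcal L(p_n,x_n,y_n^*,\lambda^n)=0,\qquad\lambda_i^n\ge0,\quad\lambda^n_ig_i(p_n,x_n)=0\quad(i\le m).$$

*Proof.* Restrict $p$ to a small closed ball about $\bar p$. Then $\operatorname{gph}F$ is compact and $\Omega$ is closed. Theorem 3.4 gives $(p_n,y_n,p_n^*,y_n^*)\in\mathcal U$ converging to $(\bar p,\bar y,\bar p^*,\bar y^*)$. By Proposition 3.1, $y_n=f(p_n,x_n)$ for efficient solutions $x_n$.

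Every cluster point $x$ of the bounded sequence $(x_n)$ satisfies $x\in C(\bar p)$ and $f(\bar p,x)=\bar y$. The Mangasarian–Fromovitz condition is stable, so it holds at $(p_n,x_n)$ for large $n$. The smooth map $(p,x)\mapsto(p,f(p,x))$ sends $\operatorname{gph}C$ into $\Omega$. Hence

$$(p_n^*,0)-\nabla f(p_n,x_n)^*y_n^*\in\widehat N((p_n,x_n);\operatorname{gph}C).$$

By [17, Theorem 6.14], this vector equals $\sum_i\lambda_i^n\nabla g_i(p_n,x_n)$ with the stated sign and complementarity conditions. Its two components give the conclusion. ■

The last example shows that these limits can be strictly more accurate than the multiplier rule at the reference point. It also shows why the left side of (3.5) involves $F+K$ and not $\mathcal F$.

**Example 4.4.** Let $P=\mathbb R$, $K=\mathbb R^3_+$, $C(p)=[0,1]$ and

$$f(p,x)=(x^2,\ p-x^2,\ -x).$$

Every feasible $x$ is efficient. At $(\bar p,\bar x)=(0,0)$, the multiplier rule with $y^*\in K^*$ admits every $y^*=(a,b,0)$ with $a,b\ge0$, and it gives $p^*=b$. All these pairs belong to $\widehat D^*\mathcal F(0,0)$. They yield only the bound $\operatorname{lip}(F+K)(0,0)\le1$.

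Now let $y^*=(a,b,c)$ be uniformly positive. Then $\widehat D^*\mathcal F(p,f(p,x))(y^*)$ is empty for $x=0$. For $0<x<1$ it equals $\{b\}$ if $c=2x(a-b)$, and it is empty otherwise. In particular, it is nonempty only if $a>b$. Corollary 3.5 gives

$$D^*(F+K)(0,0)(a,b,c)=\begin{cases}\{b\}&\text{if }a\ge b\ge0\text{ and }c=0,\\ \emptyset&\text{otherwise,}\end{cases}\qquad\operatorname{lip}(F+K)(0,0)=\frac1{\sqrt2}.$$

The element $1\in\widehat D^*\mathcal F(0,0)(0,1,0)$ is therefore not a limit of uniformly positive ones.
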